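\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}

\title[Elementary Proofs for State Aggregation]{Elementary Proofs for Sequential Decision Problems with State Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider reward maximization over memoryless stochastic policies in finite partially observable Markov decision processes with deterministic observations. Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller and Rose showed that rank one conditions cut the feasible state-action frequencies out of a polytope. They deduced that the algebraic degree is at most $2^m\binom{n-1}{m-1}$ on a boundary component given by $m$ quadrics in an $n$-dimensional affine space. We give short proofs of both results. The first is read off from the equation defining the frequencies and needs no positivity assumption. The second compares the dimensions of two spaces of polynomials and uses no intersection theory.
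\end{abstract}

\maketitle

\section{Introduction}

Markov decision processes are a basic model for an agent whose actions affect both its present reward and its future circumstances \cite{Bel57,Put94}. In a partially observable Markov decision process (POMDP) the agent sees an observation in place of the state. Finding the best policy that reacts to the current observation alone is then NP-hard \cite{VLB12}.

One way to understand this problem is through the discounted frequencies of state-action pairs, in which the reward is linear. Under full observability the feasible frequencies form a polytope \cite{Der70}. Under partial observability they form a semialgebraic set, which M\"uller and Mont\'ufar described and used to bound the number of critical points \cite{MM22}. A description of the feasible value functions was recently added in \cite{AM26}. For deterministic observations, or state aggregation, Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller and Rose \cite{DGMMR} obtained two main results: a determinantal description of the feasible set (their Theorem~6) and a bound on the number of complex critical points on each boundary component (their Theorem~11).

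Their proof of the description starts from the fully observable polytope. Assuming that every state has positive frequency, it pulls linear equations back along a rational inverse of the frequency map from \cite{MM22}, clears denominators, and compares the resulting variety with the determinantal one. Their proof of the bound invokes the degree formula of Nie and Ranestad \cite{NR09}, which rests on the theorems of Bertini and B\'ezout and the Thom--Porteous--Giambelli formula. The same number follows from a bihomogeneous B\'ezout theorem applied to the Lagrange equations, as in the work of Safey El Din and Tr\'ebuchet \cite{ST06}. In both derivations the counting is done by the quoted theorem.

\smallskip
In this note we prove both results from the definitions. For the feasible set (Theorem~\ref{thm:feasible}) it is enough to sum one equation over the actions. For the bound (Theorem~\ref{thm:degree}) we show that $D$ critical points give an injective linear map between two explicit spaces of polynomials, and we compare dimensions. Beyond linear algebra and calculus, the only input is that an isolated zero of a square polynomial system survives small perturbations. In particular, no form of B\'ezout's theorem is used.

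The statements are due to \cite{DGMMR}, and the methods have precedents. The first proof adapts the classical argument behind the linear program for Markov decision processes \cite{Der70}, \cite[Section~6.9]{Put94}. The factorization it uses is recorded in \cite{DGMMR} as a parametrization of the determinantal variety. Bounding the number of solutions of a system by counting polynomials in its left-hand sides is the idea of Wooley's elementary proof of B\'ezout's inequality \cite{Woo96}; see also \cite{BSVX21} and Khovanskii's use of Hilbert polynomials \cite{Kho92}. Comparing equations with pure powers by semicontinuity of rank is also standard. What we add is a version of the count that is homogeneous in the Lagrange multipliers, and this produces the binomial coefficient exactly.

\smallskip
Section~\ref{sec:pomdp} fixes the model, Section~\ref{sec:geometry} determines the feasible set, and Section~\ref{sec:complexity} counts critical points.

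\medskip
\textbf{Notation:}
We write $\Delta_Y$ for the probability simplex on a finite set $Y$, and $\Delta_Y^Z$ for the column-stochastic matrices $Q\in\RR^{Y\times Z}$, with entries $Q(y|z)$. If $Q$ is square and $0<\gamma<1$, then $I-\gamma Q$ has the inverse $\sum_{t\ge0}\gamma^tQ^t$. A \emph{form} is a homogeneous polynomial, and $\binom{k}{-1}=0$.

\section{Partially observable Markov decision processes}\label{sec:pomdp}

We use the setting of \cite{DGMMR}.

\begin{definition}
A \emph{POMDP with deterministic observations} consists of finite sets $\cS$, $\cA$, $\cO$ of states, actions and observations, a transition kernel $\alpha\in\Delta_\cS^{\cS\times\cA}$, an observation map $g\colon\cS\to\cO$, and a reward vector $r\in\RR^{\cS\times\cA}$. A \emph{policy} is an element $\pi\in\Delta_\cA^\cO$.
\end{definition}

Put $n_\cS=|\cS|$, $n_\cA=|\cA|$, $S_o=g^{-1}(o)$ and $d_o=|S_o|$. We discard observations that never occur, so $d_o\ge1$. We also fix an initial distribution $\mu\in\Delta_\cS$ and a discount factor $\gamma\in(0,1)$.

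We view $\eta\in\RR^{\cS\times\cA}$ as a matrix, and call the rows indexed by $S_o$ the \emph{block} of $o$. For such an $\eta$, a vector $\rho\in\RR^\cS$ and a policy $\pi$, write
\[
\bar\eta_s\coloneqq\sum_a\eta_{sa},\qquad
(\alpha\eta)_s\coloneqq\sum_{s',a'}\alpha(s|s',a')\,\eta_{s'a'},\qquad
(\rho*\pi)_{sa}\coloneqq\rho_s\,\pi(a|g(s)).
\]
The vector of row sums of $\rho*\pi$ is $\rho$.

Under $\pi$, the state-action pairs form a Markov chain with initial distribution $\mu*\pi$ and transition kernel $P_\pi\colon\eta\mapsto(\alpha\eta)*\pi$. The \emph{state-action frequency} of $\pi$ is
\begin{equation}\label{eq:Phi}
\Phi(\pi)\coloneqq(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^t(\mu*\pi)=(1-\gamma)(I-\gamma P_\pi)^{-1}(\mu*\pi).
\end{equation}
It is an average of probability distributions and so lies in $\Delta_{\cS\times\cA}$. The expected discounted reward of $\pi$ is $\langle r,\Phi(\pi)\rangle$. Optimizing the policy therefore means maximizing a linear function over the \emph{feasible set} $\Phi(\Delta_\cA^\cO)$.

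\section{The geometry of the feasible set}\label{sec:geometry}

The feasible set is described by linear and by determinantal conditions. Let
\[
\ell(\eta)\coloneqq\bar\eta-\gamma\,\alpha\eta-(1-\gamma)\mu\in\RR^\cS,
\qquad
\cL\coloneqq\{\eta:\ell(\eta)=0\}.
\]
Let $\cX$ be the set of matrices whose blocks all have rank at most one. It is the zero set of the \emph{block minors} $\eta_{sa}\eta_{s'a'}-\eta_{sa'}\eta_{s'a}$ with $g(s)=g(s')$.

\begin{theorem}[Feasible frequencies, {\cite[Theorem~6]{DGMMR}}]\label{thm:feasible}
Every POMDP with deterministic observations satisfies
$\Phi(\Delta_\cA^\cO)=\cL\cap\cX\cap\Delta_{\cS\times\cA}$.
\end{theorem}

\begin{proof}
By \eqref{eq:Phi}, we have $\eta=\Phi(\pi)$ if and only if
\[
\eta=\bigl(\gamma\,\alpha\eta+(1-\gamma)\mu\bigr)*\pi=\bigl(\bar\eta-\ell(\eta)\bigr)*\pi .
\]
Taking row sums in this equation forces $\ell(\eta)=0$. Hence
\[
\eta=\Phi(\pi)\quad\Longleftrightarrow\quad \ell(\eta)=0\ \text{ and }\ \eta=\bar\eta*\pi .
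\]
The last condition says that, for every $o$, each row in the block of $o$ is a multiple of $\pi(\cdot|o)$. It implies $\eta\in\cX$. Conversely, a nonnegative $\eta\in\cX$ satisfies it for some policy: take for $\pi(\cdot|o)$ a nonzero row of the block divided by its sum, or any distribution if the block is zero.
\end{proof}

The proof in \cite{DGMMR} assumes that all row sums of feasible frequencies are positive. The argument above does not need this.

\begin{example}
Take two actions and three absorbing states with a common observation, and let $\mu=(0,\frac12,\frac12)$. Then $\cL=\{\bar\eta=\mu\}$, so the first row sum is always zero. The polytope $\cL\cap\Delta_{\cS\times\cA}$ is a square, and the feasible set is the diagonal on which the second and third rows agree.
\end{example}

\section{Algebraic complexity of the problem}\label{sec:complexity}

We now work over $\CC$ and count critical points on one boundary component at a time.

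\subsection{Boundary components and critical equations}

Fix a proper subset $A_o\subsetneq\cA$ for each $o\in\cO$, with complement $A_o^c$. The corresponding boundary component lies in the variety
\[
B\coloneqq\{\eta\in\cL\cap\cX:\ \eta_{sa}=0\text{ for }a\in A_{g(s)}\}.
\]
From now on we set these coordinates to zero and treat only the others as variables. Let $E$ be the affine space $\{\ell=0\}$ in the remaining variables, and put
\[
n\coloneqq n_\cS n_\cA-n_\cS-\sum_od_o|A_o|=\sum_od_o(|A_o^c|-1),
\qquad
m\coloneqq\sum_o(d_o-1)(|A_o^c|-1)\le n.
\]
Choose $s_o\in S_o$ and $a_o\in A_o^c$ for each $o$, and let $p_1,\dots,p_m$ be the quadrics
\[
\eta_{sa}\,\bar\eta_{s_o}-\eta_{s_oa}\,\bar\eta_s,
\qquad o\in\cO,\quad s\in S_o\setminus\{s_o\},\quad a\in A_o^c\setminus\{a_o\}.
\]
These expressions sum to zero over all $a\in A_o^c$, so the one for $a_o$ would be redundant. Thus the $p_i$ cut out $B$ in $E$ wherever all $\bar\eta_{s_o}$ are nonzero. The \emph{Lagrange system} of $B$, as in \cite[Section~5.1]{DGMMR}, is the following system in $(\eta,\lambda,\nu)$:
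\begin{equation}\label{eq:Lagrange}
\ell(\eta)=0,\qquad p_1(\eta)=\dots=p_m(\eta)=0,\qquad
r+\sum_s\lambda_s\nabla\ell_s+\sum_i\nu_i\nabla p_i(\eta)=0.
\end{equation}
Here $r$ is also restricted to the remaining coordinates.

Any bound on critical points needs a finiteness proviso, since for $r=0$ every point is critical. In \cite{DGMMR} the proviso is implicit. The quantity bounded there is the algebraic degree of \cite[Theorem~2.2]{NR09}, that is, the number of solutions of \eqref{eq:Lagrange} when this system is zero-dimensional. We bound the isolated solutions for arbitrary data, which includes that case.

We also give a version that does not depend on the choice of $s_o$ and $a_o$. Call a point of $B$ \emph{regular} if near it $B$ is a submanifold of $E$ of codimension $m$ whose conormal space is spanned by the differentials of the block minors.

\begin{theorem}[Number of critical points, {\cite[Theorem~11]{DGMMR}}]\label{thm:degree}
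Suppose $n\ne0$. For all $\alpha$, $\mu$, $\gamma$ and $r$, each of the following is at most $2^m\binom{n-1}{m-1}$:
\begin{enumerate}
\item[(i)] the number of isolated complex solutions of the Lagrange system \eqref{eq:Lagrange};
\item[(ii)] the number of isolated critical points of $\eta\mapsto\langle r,\eta\rangle$ on the manifold of regular points of $B$.
\end{enumerate}
\end{theorem}

\subsection{The bound via a dimension count}

We use the following consequence of Rouch\'e's theorem in several variables; see \cite[Chapter~5, Section~2]{GH78}.

\begin{quote}
\emph{Persistence of isolated zeros.} Let $z$ be an isolated zero of a polynomial map $F\colon\CC^k\to\CC^k$ of degree at most $e$, and let $U$ be a neighborhood of $z$. Then every polynomial map $\CC^k\to\CC^k$ of degree at most $e$ with coefficients close enough to those of $F$ has a zero in $U$.
\end{quote}

\noindent
For a nonsingular zero this is the implicit function theorem. The statement is local and gives no upper bound on the number of zeros. All the counting is in the next proposition, which recovers the case of the Nie--Ranestad bound that we need.

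\begin{proposition}\label{prop:count}
Let $n\ge1$ and $0\le m\le n$. Let $f_1,\dots,f_m\in\CC[x_1,\dots,x_n]$ have degree at most two, let $c\in\CC^n$, and put $G(x,\nu)\coloneqq\sum_{i=1}^m\nu_i\nabla f_i(x)$. Then the system
\begin{equation}\label{eq:system}
f_1(x)=\dots=f_m(x)=0,\qquad G(x,\nu)=c
\end{equation}
has at most $2^m\binom{n-1}{m-1}$ isolated solutions $(x,\nu)\in\CC^n\times\CC^m$.
\end{proposition}

\begin{proof}
For $m=0$ no solution is isolated, so let $m\ge1$. Take $D\ge1$ distinct isolated solutions. Their $x$-parts $x^{(1)},\dots,x^{(D)}$ are distinct, because for fixed $x$ the solutions $\nu$ form an affine space. By interpolation, choose polynomials $h_1,\dots,h_D$ of degree at most $D$ such that $\bigl(h_k(x^{(j)})\bigr)_{j,k}$ is the identity matrix. By persistence there is a $\delta>0$ such that, whenever $|\varepsilon|<\delta$ and $\|w-c\|<\delta$, the system
\begin{equation}\label{eq:perturbed}
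f_i(x)+\varepsilon x_i^2=0\quad(1\le i\le m),\qquad G(x,\nu)=w
\end{equation}
has $D$ solutions whose $x$-parts $y^{(j)}$ are so close to the $x^{(j)}$ that $\bigl(h_k(y^{(j)})\bigr)_{j,k}$ is invertible.

\smallskip
\emph{Reducing modulo the quadrics.}
Fix an integer $t\ge1$. Let $V$ be the space of polynomials in $x$ of degree at most $t+D$, and let $W\subseteq V$ be the image of the linear map
\[
T_0+\varepsilon T_1\colon\ (q_1,\dots,q_m)\longmapsto\sum_iq_if_i+\varepsilon\sum_iq_ix_i^2,
\qquad\deg q_i\le t+D-2 .
\]
A nonzero minor of $T_1$ is the leading coefficient in $\varepsilon$ of the same minor of $T_0+\varepsilon T_1$. So we can fix $\varepsilon$ with $|\varepsilon|<\delta$ and $\operatorname{rank}(T_0+\varepsilon T_1)\ge\operatorname{rank}T_1$. The image of $T_1$ contains all monomials of $V$ except those that are squarefree in $x_1,\dots,x_m$. Therefore
\begin{equation}\label{eq:codim}
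\dim V/W\le2^m\binom{t+D+n-m}{n-m}.
\end{equation}

\smallskip
\emph{An injective map.}
To forms $Q_1,\dots,Q_D$ of degree $t$ in $n$ variables, associate
\[
H(x,\nu)\coloneqq\sum_{k=1}^Dh_k(x)\,Q_k\bigl(G(x,\nu)\bigr).
\]
The entries of $G$ are linear forms in $\nu$ and have degree at most one in $x$. So $H$ is a form of degree $t$ in $\nu$ whose $\binom{t+m-1}{m-1}$ coefficients lie in $V$. Suppose they all lie in $W$. Then $H$ vanishes at every solution of \eqref{eq:perturbed}. For each $w$ with $\|w-c\|<\delta$ this gives $\sum_kh_k(y^{(j)})Q_k(w)=0$ for all $j$, and hence $Q_k(w)=0$ for all $k$. The $Q_k$ vanish on an open set, so they are zero.

The linear map sending $(Q_1,\dots,Q_D)$ to the coefficients of $H$ modulo $W$ is thus injective. By \eqref{eq:codim}, for every $t\ge1$,
\[
D\binom{t+n-1}{n-1}\le2^m\binom{t+D+n-m}{n-m}\binom{t+m-1}{m-1}.
\]
Both sides are polynomials of degree $n-1$ in $t$. Comparing leading coefficients gives
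\[
D\le\frac{2^m\,(n-1)!}{(n-m)!\,(m-1)!}=2^m\binom{n-1}{m-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Let $\pi$ be a policy with $\pi(a|o)=0$ for $a\in A_o$. The matrix $M$ of $\rho\mapsto\alpha(\rho*\pi)$ is column-stochastic, so
\begin{equation}\label{eq:onto}
\rho\longmapsto\ell(\rho*\pi)=(I-\gamma M)\rho-(1-\gamma)\mu
\end{equation}
is a bijection of $\CC^\cS$. Hence the gradients $\nabla\ell_s$ are linearly independent and $\dim E=n$. Choose affine coordinates $x$ on $E$, and let $-c$ be the gradient of the objective in these coordinates.

(i) The last equation of \eqref{eq:Lagrange} has a solution $\lambda$ exactly when $r+\sum_i\nu_i\nabla p_i(\eta)$ annihilates the direction space of $E$. In that case $\lambda$ is unique and depends continuously on $(\eta,\nu)$. So the solution set of \eqref{eq:Lagrange} is homeomorphic to that of \eqref{eq:system} with $f_i=p_i|_E$, and Proposition~\ref{prop:count} applies.

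(ii) Given finitely many such critical points, let $f_1,\dots,f_m$ be generic linear combinations of the block minors restricted to $E$. Their differentials are independent at each given point. Near that point $\{f_1=\dots=f_m=0\}$ is a manifold that contains $B$ and has the same dimension, so the two agree. By the Lagrange multiplier rule, each point gives an isolated solution of \eqref{eq:system}, and Proposition~\ref{prop:count} applies again.
\end{proof}

\begin{remark}[Which points are regular]
The following observations explain the reach of part (ii); the proofs above do not use them. Where all blocks are nonzero, $\cX$ is a manifold of codimension $m$, locally cut out by the $m$ minors through one chosen nonzero entry in each block. Such a point of $B$ is regular if $\ell|_\cX$ is a submersion there.

At a feasible point $\bar\eta*\pi$ with positive row sums this holds by \eqref{eq:onto}, since $\cX$ contains every $\rho*\pi$. So under the positivity assumption of \cite{DGMMR}, every feasible point of $B$ is regular.

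For any $\alpha$ and generic $\mu$, the variety $B$ is, up to scaling, a generic fiber of the linear part of $\ell$ on the irreducible cone $\cX$. By generic smoothness, a dense Zariski open subset of $B$ is regular. The conormal bundle in $E$ of the smooth locus of $B$ has dimension $n$, and its part over the nonregular points has smaller dimension. Hence for generic $r$ the critical points on the smooth locus are finite in number and all regular, and part (ii) bounds all of them.
\end{remark}

\section{Conclusion and Outlook}

The rank one description of the feasible set comes from splitting the defining equation of a frequency into its row sums and a factorization. The degree bound comes from one inequality between dimensions, in which $2^m$ counts squarefree monomials and $\binom{n-1}{m-1}$ is a ratio of leading coefficients. The computations in \cite{DGMMR} show that the bound is often far from sharp. The estimate \eqref{eq:codim} ignores that the quadrics come from minors, so it is a natural place to look for an improvement.

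\end{document}
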